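\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bfseries The Communication Cost of Many Objectives\\ in Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

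\begin{abstract}
In federated multiobjective optimization, variance reduction has been used to improve the dependence on the accuracy from $\epsilon^{-4}$ to $\epsilon^{-3}$, at the price of one model-size message per objective. We determine when such a price must be paid, for the task of finding a stationary point with a prescribed (Chebyshev) trade-off. Consider $S$ objectives, each averaged over $m$ out of $M$ clients, with smoothness constant $L$, initial gap $\Delta$ and gradient dissimilarity $D$. We prove that the optimal number of model-size uploads is, up to universal constants,
\[
\frac{L\Delta}{\epsilon^2}\,\min\Big\{M,\ \frac{D^2}{\epsilon^2},\ \frac{SD}{\epsilon},\ S\sqrt m,\ (Sm)^{2/3}\Big\}.
\]
The lower bound allows randomization, local steps, weighted combinations of gradients and any dimension-independent number of scalar messages. For a large population the cost is of order $\min\{S\epsilon^{-3},\epsilon^{-4}\}$, so variance reduction cannot be shared between objectives. With one objective per client it is of order $S^{2/3}\epsilon^{-2}$. We also show that $\widetilde{\cO}(\epsilon^{-5/2})$ forward and backward passes suffice to find a Moreau-stationary point of a maximum of smooth functions, with polylogarithmic dependence on their number. Smoothing methods need $\widetilde{\cO}(\epsilon^{-3})$ passes.
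\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C29, 90C26, 90C47, 90C60.

\section{Introduction}

Multi-gradient methods \cite{FS,Des} handle conflicting objectives by computing all of their gradients and combining them into a single direction. In federated learning each of these gradients is a message as large as the model, so the number $S$ of objectives can multiply the cost of training. This happens when every client trains several tasks \cite{Yang}, and also when the loss of every client is an objective of its own \cite{Hu,Mohri}.

Existing methods for federated multiobjective optimization (FMOO) deal with this cost in different ways. FSMGDA \cite{Yang} uploads one vector per objective and reaches a multi-gradient of norm $\epsilon$ in $\cO(\epsilon^{-4})$ rounds. FedCMOO \cite{Askin} keeps that rate and makes the upload independent of $S$. FedHV \cite{FedHV} derives its weights from reported objective values. Zhao, You, Dao and Peng \cite{Zhao} reduce the number of rounds to $\cO(\epsilon^{-3})$ by keeping a variance-reduced estimator for each objective. This brings back the factor $S$, and they describe the situation as a trade-off between communication and convergence. We ask whether such a trade-off belongs to the problem or only to the algorithms.

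Pareto stationarity alone cannot answer this question, because a stationary point of $f_1$ is already Pareto stationary. The other objectives matter once the user says which compromise is wanted. The classical way to say this is to minimize a Chebyshev function $\max_s w_s(f_s-r_s)$, and every weakly Pareto optimal point minimizes a function of this form \cite{Miettinen}. Agnostic and distributionally robust federated learning \cite{Mohri,Deng} are instances of the same problem. We adopt this goal and measure stationarity through the Moreau envelope, as is standard \cite{DD}.

For this problem the prox-linear method takes $\cO(\epsilon^{-2})$ steps and uses every gradient in every step \cite{DP}. Smoothing gives $\widetilde{\cO}(\epsilon^{-3})$ evaluations of weighted gradients \cite{DP,Thek}. Faster rates are known for a weaker stationarity measure \cite{LJJ} and under strict complementarity \cite{ZXSL}. For general nonconvex-concave problems there is an $\Omega(\epsilon^{-3})$ lower bound \cite{WGY}. The dependence on the number of losses in the convex case is studied in \cite{CJJS}. For one nonconvex objective, SPIDER \cite{Fang} uses $\cO(\sqrt M\epsilon^{-2})$ gradients on a sum of $M$ terms and $\cO(\epsilon^{-3})$ gradients on an expectation, and both orders are optimal \cite{Peng,Arj}. We know of no matching bounds for several nonconvex objectives.

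Our main result, Theorems \ref{T:upper} and \ref{T:lower}, gives the optimal number of uploads up to universal constants. It has three consequences.
\begin{enumerate}[(i)]
\item When many clients share all objectives, the cost is of order $\min\{S\epsilon^{-3},\epsilon^{-4}\}$. No method improves on the better of two strategies: variance reduction for each objective separately, and no variance reduction at all.
\item When $M$ clients share all objectives and $\epsilon$ is small, the cost is of order $\min\{S\sqrt M,M\}\epsilon^{-2}$. One vector per client and step is always enough, but the saving from client sampling is gone once $S\ge\sqrt M$.
\item With one objective per client, the cost is of order $S^{2/3}\epsilon^{-2}$. This lies strictly between the $\sqrt S\epsilon^{-2}$ needed for the average loss and the $S\epsilon^{-2}$ used by the prox-linear method.
\end{enumerate}
These results count model-size vectors and treat scalar messages as free. Theorem \ref{T:passes} charges for both, and lowers the number of passes from $\widetilde{\cO}(\epsilon^{-3})$ to $\widetilde{\cO}(\epsilon^{-5/2})$. Each prox-linear step is a matrix game, and the deterministic complexity of one such game is $\widetilde\Theta(\epsilon^{-2/3})$ \cite{KS,KOS}. By sharing a random preconditioner between steps we pay only $\widetilde{\cO}(\epsilon^{-1/2})$ per step. We do not know whether the exponent $5/2$ is optimal.

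Our algorithms are assembled from known parts. Computing weights from an approximate Gram matrix is the idea of FedCMOO, and our analysis of the sketched subproblem follows \cite{PW}. The estimators are those of SVRG \cite{Reddi,AZH} and of SARAH and SPIDER \cite{Nguyen,Fang}. The envelope argument comes from \cite{DD}, and the reuse of a stale preconditioner resembles the lazy Hessians of \cite{Doikov}. The lower bound takes the chain structure, the soft projection and the random rotation from \cite{CDHS}. It hides a direction in an average over clients, as in \cite{Peng}.

The new element of the lower bound is a rotation of the objectives. Smoothness allows a large unknown gradient to appear only slowly, which is why variance reduction works. With several objectives, one group can build up such gradients while the others take their turns at being maximal. We realize this schedule with a clock variable and show that superposing objectives in one message does not circumvent it.

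\section{Preliminaries}

We consider
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x):=(f_1(x),\dots,f_S(x)),\qquad f_s=\frac1m\sum_{i\in I_s}f_{s,i},
\end{equation}
where client $i$ holds $f_{s,i}$. The $M=Pm$ clients form $P\le S$ disjoint \emph{silos} of size $m$. The objectives are dealt to the silos cyclically, and $I_s$ is the silo of objective $s$. For $P=1$ all clients share all objectives, as in \cite{Zhao,Askin}. For $P=S$ each objective has its own clients. The upper bounds hold for arbitrary sets $I_s$ of size $m$.

Let $\cC$ be the unit simplex of $\R^S$ and let $G(x)=[\nabla f_1(x),\dots,\nabla f_S(x)]$. The usual Pareto stationarity measure is $\mathcal G(x)=\min_{\lambda\in\cC}\|G(x)\lambda\|^2$. We absorb the weights and reference values of the Chebyshev function into the objectives and write
\[
\varphi(x):=\max_{s\in[S]}f_s(x),\qquad \partial\varphi(x)=\operatorname{conv}\{\nabla f_s(x):f_s(x)=\varphi(x)\}.
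\]

\begin{assumption}\label{A}
Every $f_{s,i}$ is $L$-smooth, and $\varphi(0)-\inf\varphi\le\Delta$. Moreover, $\|\nabla f_{s,i}(x)-\nabla f_{s',i'}(x)\|\le D$ for any two local functions and all $x$. The value $D=\infty$ is allowed.
\end{assumption}

The function $\varphi+L\|\cdot-x\|^2$ is then $L$-strongly convex. Denote its minimizer by $\hat x$ and its minimum value by $\mathcal M(x)$. This is the Moreau envelope, and $\nabla\mathcal M(x)=2L(x-\hat x)\in\partial\varphi(\hat x)$.

\begin{definition}[$\epsilon$-stationarity]\label{D:stat}
A point $x$ is \emph{$\epsilon$-stationary} if $2L\|x-\hat x\|\le\epsilon$.
\end{definition}

Such a point satisfies $\mathcal G(x)\le(3\epsilon/2)^2$, with weights supported on the objectives that are maximal at $\hat x$. We assume $\epsilon\le D$ and $\epsilon^2\le L\Delta$, and set
\begin{equation}\label{q}
\begin{gathered}
T:=\frac{L\Delta}{\epsilon^2},\qquad K:=\frac D\epsilon,\qquad Q:=\min\{M,K^2\},\qquad \mu:=\min\{m,K^2\},\\
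q:=\min\big\{Q,\ S\sqrt\mu,\ (Sm)^{2/3}\big\}.
\end{gathered}
\end{equation}
The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{definition}[Federated algorithm]\label{D:alg}
Each client stores the gradients that it has computed. A vector is \emph{available} at client $i$ if it is the sum of a vector specified by the server and a linear combination of the gradients stored at $i$, with coefficients specified by the server. The server may order three operations.
\begin{enumerate}[(a)]
\item \emph{Evaluation.} Client $i$ stores $\nabla f_{s,i}(x)$ and reports $f_{s,i}(x)$, for an available $x$.
\item \emph{Inner product.} Client $i$ reports the inner product of two available vectors.
\item \emph{Upload.} Client $i$ sends an available vector to the server.
\end{enumerate}
The orders and the output are arbitrary measurable functions of the server's random seed and of everything it has received. The algorithm is \emph{dimension-free} if its number of operations has a bound that does not depend on $d$.
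\end{definition}

The model covers local steps, momentum, control variates, adaptive client selection and arbitrary computation at the server. An upload consists of $d$ numbers, while the other two operations return one number. In high dimension the uploads therefore dominate what the clients of a dimension-free algorithm send.

\begin{definition}[Pass]
A \emph{pass} takes $x,v\in\R^d$ and $\lambda\in\cC$, and returns $F(x)$, $G(x)^\top v$ and $G(x)\lambda$.
\end{definition}

A pass is one round in which each client sends one vector and at most $2S$ scalars. A \emph{sketch} is a matrix $\Omega\in\R^{d\times p}$ with independent $N(0,1/p)$ entries. We use two published results.

\begin{lemma}[See \cite{Liaw}]\label{L:gauss}
Let $\mathcal T\subset\R^d$ lie in the ball of radius $a$ around $0$, and let $\gamma=\E\sup_{w\in\mathcal T}|\ip{\xi}{w}|$ with $\xi\sim N(0,I)$. With probability at least $1-\delta$,
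\[
\sup_{w\in\mathcal T}\big|\|\Omega^\top w\|-\|w\|\big|\le C\big(\gamma+a\sqrt{\log(2/\delta)}\big)/\sqrt p .
\]
\end{lemma}

\begin{lemma}[See {\cite[Theorem 2]{Nes}}]\label{L:nes}
Let $\Psi$ be convex and $1$-smooth on $\cC$ with respect to some norm, and let $\lambda^*$ minimize it. Let $\omega\ge0$ be continuous and $1$-strongly convex on $\cC$ in the same norm. After $n$ gradient evaluations at points of $\cC$, the accelerated method with prox-function $\omega$ returns $\lambda\in\cC$ with $\Psi(\lambda)-\Psi(\lambda^*)\le4\omega(\lambda^*)/n^2$.
\end{lemma}

\section{FSPL algorithm}

Our federated sketched prox-linear algorithm (FSPL) separates the choice of weights from the estimation of a direction. For $x\in\R^d$, define
\[
\Psi_x(\lambda):=\tfrac12\|G(x)\lambda\|^2-3L\ip{F(x)}{\lambda},\qquad
\lambda^*\in\arg\min_{\cC}\Psi_x,\qquad g^*(x):=G(x)\lambda^*.
\]
Without its linear term, $\Psi_x$ is the usual multi-gradient subproblem. By duality, $x-g^*(x)/(3L)$ minimizes $\varphi_x+\frac{3L}2\|\cdot-x\|^2$, where
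\[
\varphi_x(x'):=\max_s\{f_s(x)+\ip{\nabla f_s(x)}{x'-x}\}.
\]

\begin{algorithm}[!ht]
\caption{FSPL}\label{alg}
\KwIn{$x^0=0$, accuracy $\epsilon$, sketch size $p$}
\For{$t=0,1,\dots,\lceil1000T\rceil-1$}{
Draw a sketch $\Omega$, and collect $F(x^t)$ and $\Omega^\top G(x^t)$ through scalar messages\;
Choose $\lambda^t\in\arg\min_{\lambda\in\cC}\frac12\|\Omega^\top G(x^t)\lambda\|^2-3L\ip{F(x^t)}{\lambda}$\;
Compute an estimate $g^t$ of $G(x^t)\lambda^t$\;
\lIf{$\|g^t\|\le\epsilon/3$}{\Return $x^t$}
Set $x^{t+1}=x^t-\frac{\epsilon}{9L}\,g^t/\|g^t\|$\;
}
\end{algorithm}

To \emph{test} an estimate $g$ of $G(x)\lambda$, the server draws a fresh sketch and accepts if $\|\Omega^\top(g-G(x)\lambda)\|\le\epsilon/150$. This needs only scalar messages. Algorithm \ref{alg} uses one of the following estimators, chosen according to the term that attains the minimum in \eqref{q}.

\begin{enumerate}[(E1)]
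\item \emph{Case $q=M$.} Client $i$ uploads $\frac1m\sum_{s:i\in I_s}\lambda^t_s\nabla f_{s,i}(x^t)$, and the server adds these vectors.

\item \emph{Cases $q=K^2$ and $q=(Sm)^{2/3}$.} The server holds vectors $c_{s,i}$ with $\|\nabla f_{s,i}(x^t)-c_{s,i}\|\le k\epsilon$. In the first case $k=K$, and every $c_{s,i}$ equals one local gradient uploaded at $x^t$. In the second case $k=\lceil(Sm)^{1/3}\rceil$, and $c_{s,i}=\nabla f_{s,i}(\bar x)$ for a snapshot $\bar x$ renewed every $k$ iterations. The server draws $\lceil Ck^2\rceil$ independent pairs $(s,i)$, $i\in I_s$, with probabilities $\lambda_s^t/m$. It adds the sample mean of $\nabla f_{s,i}(x^t)-c_{s,i}$ to $\frac1m\sum_{s,i}\lambda^t_sc_{s,i}$, and it repeats the draw until the test accepts.

\item \emph{Case $q=S\sqrt\mu$.} Let $k=\lceil\sqrt\mu\rceil$. The server keeps an estimate $g_s$ of each $\nabla f_s(x^t)$ and sets $g^t=\sum_s\lambda_s^tg_s$. A \emph{run} for objective $s$ begins by averaging the gradients of all $m$ clients if $m\le K^2$, and of $\lceil CK^2\rceil$ independently drawn clients otherwise. In each later iteration, the mean of $\lceil Ck\rceil$ independently drawn differences $\nabla f_{s,i}(x^t)-\nabla f_{s,i}(x^{t-1})$ is added to $g_s$. Every new value of $g_s$ is tested. The run ends after $k$ iterations or at the first rejection. After a rejection, a new run begins at the same iterate.
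\end{enumerate}

\section{Convergence analysis}

We first show that a rough approximation of $g^*(x)$ is enough for descent of the envelope.

\begin{lemma}\label{L:descent}
Let Assumption \ref{A} hold and let $\|g-g^*(x)\|\le(\|g^*(x)\|+\epsilon)/100$. If $\|g\|\le\epsilon/3$, then $x$ is $\epsilon$-stationary. Otherwise,
\[
\mathcal M\Big(x-\frac{\epsilon}{9L}\frac g{\|g\|}\Big)\le\mathcal M(x)-\frac{\epsilon^2}{729L}.
\]
\end{lemma}

\begin{proof}
Write $g^*=g^*(x)$, $x^+=x-g^*/(3L)$, $a=\|x^+-x\|$, $b=\|\hat x-x\|$ and $e=\|x^+-\hat x\|$. Strong convexity of the two proximal problems gives
\begin{align*}
\varphi_x(x^+)+\tfrac{3L}2(a^2+e^2)&\le\varphi_x(\hat x)+\tfrac{3L}2b^2,\\
\varphi(\hat x)+Lb^2+\tfrac L2e^2&\le\varphi(x^+)+La^2.
\end{align*}
Adding these and using $|\varphi_x(x')-\varphi(x')|\le\frac L2\|x'-x\|^2$ yields $2e^2\le b^2$. Hence $e\le0.71b$ and $0.29b\le a\le1.71b$.

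If $\|g\|\le\epsilon/3$, then $3La=\|g^*\|\le0.35\epsilon$, so $2Lb\le\epsilon$.

Otherwise $\|g^*\|\ge0.32\epsilon$, and therefore $\|g-g^*\|\le\|g^*\|/24$. The point $x'=x-g/(3L)$ then satisfies $\|x'-\hat x\|\le e+a/24\le0.8b$. In particular, $\|g\|=3L\|x'-x\|\le5.4Lb$. The new iterate is $x''=x+\vartheta(x'-x)$ with $\vartheta=\epsilon/(3\|g\|)<1$, so convexity gives $\|x''-\hat x\|^2\le(1-0.36\vartheta)b^2$. Consequently,
\[
\mathcal M(x'')\le\varphi(\hat x)+L\|x''-\hat x\|^2\le\mathcal M(x)-0.36\vartheta Lb^2\le\mathcal M(x)-\frac{\epsilon\|g\|}{243L}.
\]
Since $\|g\|>\epsilon/3$, the claim follows.
\end{proof}

We have $\mathcal M(0)-\inf\mathcal M\le\Delta$. Thus, if every $g^t$ satisfies the hypothesis of Lemma \ref{L:descent}, the loop returns an $\epsilon$-stationary point within its $N:=\lceil1000T\rceil$ iterations.

Call a sketch \emph{good} for a subspace if $|\|\Omega^\top w\|^2-\|w\|^2|\le\|w\|^2/200$ for every $w$ in it. By Lemma \ref{L:gauss}, a sketch with $p=\lceil C(S+\log(2/\delta))\rceil$ is good for a fixed subspace of dimension at most $S$ with probability at least $1-\delta$.

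\begin{lemma}\label{L:weights}
If $\Omega$ is good for the range of $G(x^t)$, then $\|G(x^t)\lambda^t-g^*(x^t)\|\le\|g^*(x^t)\|/199$.
\end{lemma}

\begin{proof}
Let $g^*=g^*(x^t)$ and $w=G(x^t)\lambda^t-g^*$. When the optimality conditions for $\lambda^t$ and $\lambda^*$ are added, the terms containing $F(x^t)$ cancel and leave $\ip{\Omega^\top(g^*+w)}{\Omega^\top w}\le\ip{g^*}w$. The bilinear form of $I-\Omega\Omega^\top$ has norm at most $1/200$ on the range of $G(x^t)$. Hence
\[
\tfrac{199}{200}\|w\|^2\le\|\Omega^\top w\|^2\le\ip{g^*}{(I-\Omega\Omega^\top)w}\le\tfrac1{200}\|g^*\|\|w\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:upper}
Under Assumption \ref{A}, there is a dimension-free algorithm that makes at most $Cq(T+\sqrt Q)$ uploads and returns an $\epsilon$-stationary point with probability at least $2/3$.
\end{theorem}

\begin{proof}
Each sketch in Algorithm \ref{alg} is applied to a subspace that is fixed before the sketch is drawn: either the range of $G(x^t)$ or the line spanned by a tested error. We first analyze the ideal process in which each sketch is drawn conditionally on being good for its subspace. There, a test accepts every error of norm at most $\epsilon/200$ and rejects every error of norm above $\epsilon/100$. Thus $\|g^t-G(x^t)\lambda^t\|\le\epsilon/100$, and the output is correct by Lemmas \ref{L:descent} and \ref{L:weights}. We now count uploads.

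Estimator (E1) makes at most $MN$ uploads.

In (E2), a draw has mean squared error at most $\epsilon^2/C$. For large $C$ it is accepted with probability at least $1/2$, so the draws cost $\cO(k^2N)$ uploads in expectation. If snapshots are used, they cost at most $Sm(N/k+1)\le k^2(N+k)$, and in that case $k\le2\sqrt Q$.

In (E3), each sampled difference has norm at most $\epsilon/9$ and is conditionally unbiased. Within a run, the error of $g_s$ is therefore a martingale whose second moment stays below $2\epsilon^2/C$. By Doob's inequality, for large $C$ each run ends in a rejection with conditional probability at most $1/2$. At most $N/k+1$ runs for a given objective end without a rejection, so the expected number of its runs is at most $2(N/k+1)$. A run costs $\cO(k^2)$ uploads. The expected total is $\cO(Sk(N+k))$, and again $k\le2\sqrt Q$.

In all cases the ideal process makes at most $N_1=Cq(T+\sqrt Q)$ uploads in expectation. Abort the algorithm if it would exceed $10N_1$ uploads. In the ideal process this has probability at most $1/10$. At most $20N_1+1$ sketches are drawn, so for $\delta=1/(300N_1)$ the real and ideal processes can be coupled to agree with probability at least $9/10$. None of the operation counts depends on $d$.
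\end{proof}

Algorithm \ref{alg} draws a new sketch at every step. When sketches have to be paid for, it is better to keep a crude one for many steps and use it as a preconditioner.

\begin{theorem}\label{T:passes}
Let Assumption \ref{A} hold with $D<\infty$, and let $R=\min\{S,K\}$. An $\epsilon$-stationary point can be found with probability at least $2/3$ using
\[
\cO\big((T\sqrt R+R)\log^2(2SKT)\big)
\]
passes. In particular, $\widetilde{\cO}(L\Delta\sqrt D\,\epsilon^{-5/2}+D/\epsilon)$ passes suffice for any number of objectives.
\end{theorem}

\begin{proof}
We keep the stopping rule and the update of Algorithm \ref{alg} and change the computation of $g^t$. Let $k=\lceil\sqrt R\rceil$, $\sigma=k\epsilon$ and $\mathcal Z=\{u\in\R^S:\sum_su_s=0\}$. Every $k$ iterations we form a matrix $H$ at the current point $\bar x$. If $S\le K$, we take $H=G(\bar x)$, which costs $S$ passes. Otherwise we take $H=\Omega^\top G(\bar x)$ for a fresh sketch with $p=\lceil CK\log(2ST)\rceil$, which costs $p$ passes.

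The set $\{G(\bar x)u:u\in\mathcal Z,\ \|u\|_1\le2\}$ is the convex hull of the at most $S^2$ vectors $\nabla f_s(\bar x)-\nabla f_{s'}(\bar x)$, each of norm at most $D$. It thus has $\gamma\le CD\sqrt{\log(2S)}$. By Lemma \ref{L:gauss} and a union bound, with probability at least $2/3$ every sketch changes the norms on its set by at most $D/\sqrt K=\sqrt K\epsilon$. During the next $k$ iterations each column of $G$ moves by at most $\sigma/9$. In both cases, therefore, every iterate $x$ and the current $H$ satisfy
\begin{equation}\label{precond}
\big|\|Hu\|-\|G(x)u\|\big|\le\sigma\|u\|_1\qquad(u\in\mathcal Z).
\end{equation}

It follows that $\Psi_x$ is $1$-smooth on $\cC$ in the norm $(2\|Hu\|^2+2\sigma^2\|u\|_1^2)^{1/2}$ on $\mathcal Z$. For any $\lambda^0\in\cC$, the function
\[
\omega(\lambda)=\|H(\lambda-\lambda^0)\|^2+2\sigma^2\sum_s\lambda_s\log(S\lambda_s)
\]
is nonnegative, and it is $1$-strongly convex in this norm by Pinsker's inequality. Put $e(\lambda)=\|G(x)(\lambda-\lambda^*)\|$. Optimality of $\lambda^*$ gives $\frac12e(\lambda)^2\le\Psi_x(\lambda)-\Psi_x(\lambda^*)$, and \eqref{precond} gives
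\[
\omega(\lambda^*)\le2e(\lambda^0)^2+\sigma^2(8+2\log S).
\]
With $n=\lceil Ck\sqrt{\log(2S)}\rceil$ gradients, Lemma \ref{L:nes} thus produces $\lambda$ such that
\[
e(\lambda)^2\le\frac{16e(\lambda^0)^2+\sigma^2(64+16\log S)}{n^2}\le\frac{e(\lambda^0)^2}4+\frac{\epsilon^2}{2\cdot10^4}.
\]
Every starting point has $e(\lambda^0)\le D$. After $\cO(\log(2K))$ restarts we obtain $e(\lambda)\le\epsilon/100$, so $g=G(x)\lambda$ satisfies the hypothesis of Lemma \ref{L:descent}.

A gradient $G(x)^\top G(x)\lambda-3LF(x)$ of $\Psi_x$ costs two passes. There are at most $N$ iterations and at most $N/k+1$ matrices $H$, which gives the stated total.
\end{proof}

\begin{remark}
A difference quotient of $F$ approximates $G(x)^\top v$ to any precision. There is slack in \eqref{precond}, and Lemma \ref{L:nes} is stable under small gradient errors \cite{dAsp}. Theorem \ref{T:passes} therefore also holds for the usual first-order oracle of $\min_x\max_{\lambda\in\cC}\ip{\lambda}{F(x)}$. It does not conflict with \cite{WGY}, since the proof uses both the linearity in $\lambda$ and the geometry of the simplex. Computation at the server is not counted.
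\end{remark}

\section{Lower bound}

We now prove that Theorem \ref{T:upper} is optimal. The instance has $J$ stages, and all of them are complete at every nearly stationary point. Completing stage $j$ requires finding a direction $u_j$ that is split into $n$ orthogonal pieces held by different clients. The objectives form $\ell$ groups that serve the stages in turn. Each group thus has $\ell$ units of clock time in which to replace its pieces, and this divides the smoothness constant by $\ell$.

\subsection{The hard instance}

Fix positive integers $J,r,m',\ell$, put $n=rm'$, and assume
\begin{equation}\label{params}
r\le P,\qquad m'\le m,\qquad r\ell\le S,\qquad \tfrac12\sqrt r\le\ell\le\sqrt n,\qquad n\ge100.
\end{equation}
Group $\gamma\in[\ell]$ consists of the objectives $(\gamma-1)r+b$ with $b\in[r]$. They lie in distinct silos. Let $\mathcal J_\gamma=\{j\in[J]:j\equiv\gamma\pmod\ell\}$ be the stages of this group. Split each silo into $m'$ classes of size at least $\lfloor m/m'\rfloor$. Let $a(i)$ be the class of client $i$, and let $w_i\le2$ be $m/m'$ divided by the size of that class.

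Let $n'=J(n+2)$. Name the standard basis vectors of $\R^{n'}$ as $e_{j,b,a}$, $e_j'$ and $e_j''$, where $j\in[J]$, $b\in[r]$ and $a\in[m']$. Put
\[
\bar e_j=\frac1{\sqrt n}\sum_{b,a}e_{j,b,a},\qquad \tilde e_j=\bar e_j+e_j'.
\]
The instance depends on a matrix $U\in\R^{d_0\times n'}$ with orthonormal columns. Define
\[
u_j=U\bar e_j,\qquad u_{j,b}=\frac{\sqrt n}{m'}\sum_aUe_{j,b,a}.
\]
Then
\begin{equation}\label{u}
\|u_j\|=1,\qquad\|u_{j,b}\|=\sqrt r,\qquad\frac1r\sum_bu_{j,b}=u_j,\qquad\ip{u_{l,b}}{u_j}=\mathbf 1_{l=j}.
\end{equation}

The variable is $x=(\tau,y,\zeta_1,\dots,\zeta_J)$, where $\tau\in\R$ is the clock and the other blocks lie in $\R^{d_0}$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. With $\alpha=(1+\|y\|^2)^{-1/2}$, the derivative $\rho'(y)$ multiplies by $\alpha^3$ along $y$ and by $\alpha$ on $y^\perp$. The second derivative of $\rho$ is bounded independently of the dimension. Set
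\[
\pi_j=\ip{U\tilde e_j}{\rho(y)},\qquad z_j=\ip{Ue_j''}{\rho(\zeta_j)}\quad(j\in[J]),\qquad z_0=1,\quad z_{J+1}=0.
\]
Thus $|z_j|\le1$ and $\sum_j\pi_j^2\le2$. The number $z_j$ records whether stage $j$ is complete.

Let $\nu(\tau)=\sqrt{1+\tau^2}$. Fix four smooth functions on $\R$, bounded together with their first two derivatives, such that:
\begin{itemize}
\item $\theta$ has values in $[0,1]$, vanishes on $(-\infty,0.3]$ and equals $1$ on $[0.5,\infty)$;
\item $\Gamma$ is nondecreasing, vanishes on $[-0.1,0.1]$, and $\Gamma'(z)\ge1$ for $0.2\le|z|\le1$;
\item $\chi$ has values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$;
\item $\psi(\xi)=\xi$ for $|\xi|\le3$, and $|\psi'|\le1$.
\end{itemize}
Define the universal constants
\[
A=25\|\chi'\|_\infty+5,\qquad A'=1+(A+2)\|\theta'\|_\infty,\qquad\kappa=\frac1{1400\|\theta'\|_\infty},\qquad c_0=10^{-5}\kappa.
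\]
All local functions share the term
\begin{align*}
\Phi(x)={}&\frac12\|y\|^2+\frac{c_0}2\sum_{j=1}^J\|\zeta_j\|^2+V(\tau,z,\pi),\\
V(\tau,z,\pi)={}&A\nu(\tau-1)+A\sum_{j=1}^J\theta(z_j)\big[\nu(\tau-j-1)-\nu(\tau-j)\big]\\
&-A'\sum_{j=1}^J\Gamma(z_j)-\kappa\sum_{j=1}^Jz_j\big[\theta(z_{j-1})\theta(\pi_j)+\theta(z_{j+1})\big].
\end{align*}
For $s=(\gamma-1)r+b\le r\ell$ and $i\in I_s$, let
\begin{equation}\label{h}
h_{s,i}(x)=\Phi(x)+\sum_{j\in\mathcal J_\gamma}\Big[\chi(\tau-j)-w_i\sqrt n\,\ell\,\chi\Big(\frac{\tau-j}\ell\Big)\,\psi\Big(\frac{\ip{Ue_{j,b,a(i)}}y}\ell\Big)\Big].
\end{equation}
For $s>r\ell$, let $h_{s,i}=\Phi$. Write $h_s=\frac1m\sum_{i\in I_s}h_{s,i}$ and $h=\max_sh_s$.

\begin{lemma}\label{L:class}
There is a universal $C_0\ge1$ such that, for every $U$, the functions $h_{s,i}$ satisfy Assumption \ref{A} with $L=C_0\sqrt n/\ell$, $D=C_0\sqrt n$ and $\Delta=C_0J$.
\end{lemma}

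\begin{proof}
The functions $\delta_j(\tau)=\nu(\tau-j-1)-\nu(\tau-j)$ satisfy
\[
|\delta_j|\le1,\qquad\sum_j|\delta_j'|\le\int_\R|\nu''|<\infty,\qquad\sum_j|\delta_j''|\le\int_\R|\nu'''|<\infty.
\]
Apart from the clock, $V$ couples only neighboring indices. Hence its Hessian has bounded absolute row sums, and each $\partial V/\partial z_j$ is bounded. At most $22$ of the $\pi_j$ exceed $0.3$, so
\begin{equation}\label{gradpi}
\|\nabla_\pi V\|\le\sqrt{22}\,\kappa\|\theta'\|_\infty.
\end{equation}
The $z_j$ depend on disjoint blocks of $x$, and $y\mapsto\pi$ has bounded first and second derivatives. The chain rule now shows that $\Phi$ is $C$-smooth.

The summands in \eqref{h} have disjoint supports in $\tau$. Each has gradient of norm $\cO(\sqrt n)$ and Hessian of norm $\cO(1+\sqrt n/\ell)$. As $\ell\le\sqrt n$, this gives the values of $L$ and $D$.

Finally, $h(0)\le C$. Since $|\psi(\xi)|\le|\xi|$, the Cauchy--Schwarz inequality shows that the mean of $h_s$ over one group is at least $\Phi-\|y\|$. Thus $h\ge\frac12\|y\|^2-\|y\|-CJ\ge-\frac12-CJ$.
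\end{proof}

\begin{lemma}\label{L:stat}
If $\partial h(x)$ contains a vector of norm at most $c_0$, then $z_J>0.9$.
\end{lemma}

\begin{proof}
Let $\|\sum_s\lambda_s\nabla h_s(x)\|\le c_0$, where $\lambda\in\cC$ is supported on the maximal objectives. We examine the blocks of this vector in turn.

\emph{Step 1: the complete stages form a prefix.} Let $\phi_j=-\partial V/\partial z_j$ and $p_j=Ue_j''$. The $\zeta_j$-block is $c_0\zeta_j-\phi_j\rho'(\zeta_j)p_j$. We claim that
\begin{equation}\label{force}
\phi_j\ge\kappa\quad\Longrightarrow\quad z_j>0.9.
\end{equation}
Let $\phi_j\ge\kappa$. If $\|\zeta_j\|\le10$, the block has norm at least $\kappa/1100-10c_0>c_0$, which is impossible. So $\|\zeta_j\|>10$. Let $p^\parallel$ be the coordinate of $p_j$ in the direction of $\zeta_j$, let $p^\perp$ be the orthogonal part, and let $\alpha=(1+\|\zeta_j\|^2)^{-1/2}$. The two components of the block give $\phi_j\alpha^3p^\parallel\ge9c_0$ and $\phi_j\alpha\|p^\perp\|\le c_0$. Hence $p^\parallel\ge9\|p^\perp\|$, so $p^\parallel>0.99$ and $z_j=p^\parallel\|\rho(\zeta_j)\|>0.9$.

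If $|z_j|\ge0.2$, then $\phi_j\ge A'-(A+2)\|\theta'\|_\infty=1$. By \eqref{force}, every stage is therefore either \emph{complete} ($z_j>0.9$) or \emph{incomplete} ($|z_j|<0.2$). For an incomplete stage,
\[
\kappa>\phi_j\ge\kappa\big[\theta(z_{j-1})\theta(\pi_j)+\theta(z_{j+1})\big],
\]
so the next stage is not complete either. Suppose, for a contradiction, that some stage is incomplete, and let $j$ be the first. Then $\theta(z_{j-1})=1$, and the last display gives
\begin{equation}\label{pi}
\pi_j<0.5.
\end{equation}
Moreover, the clock terms of $V$ telescope, so that $\partial V/\partial\tau=A\nu'(\tau-j)$.

\emph{Step 2: the block $y$ is bounded.} Put $v_s=\nabla_y(\Phi-h_s)$ and $v=\sum_s\lambda_sv_s$. Since $|\psi'|\le1$, we have $\|v_s\|\le\sqrt r\le2\ell$. The $y$-block and \eqref{gradpi} give
\begin{equation}\label{yv}
\|y-v\|\le c_0+\sqrt{44}\,\kappa\|\theta'\|_\infty\le0.01.
\end{equation}
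Thus $\|y\|<3\ell$, and every $\psi$ in \eqref{h} is in its linear range. Near $x$ we then have $h_s=\Phi+o_s-\ip{v_s}y$, where
\[
o_s=\sum_{l\in\mathcal J_\gamma}\chi(\tau-l)\in[0,1],\qquad v_s=\sum_{l\in\mathcal J_\gamma}\chi\Big(\frac{\tau-l}\ell\Big)u_{l,b}
\]
for $s=(\gamma-1)r+b\le r\ell$, and $o_s=0$, $v_s=0$ for $s>r\ell$. Let $\bar o$ and $\bar v$ be the means of $o_s$ and $v_s$ over the group of stage $j$. Since $\lambda$ is supported on maximal objectives,
\begin{equation}\label{active}
\sum_s\lambda_so_s-\ip vy\ge\bar o-\ip{\bar v}y.
\end{equation}
By \eqref{u}, $\|\bar v\|\le1$. Together with \eqref{yv}, this gives $\|y\|^2\le1+1.01\|y\|$, so $\|y\|\le2$.

\emph{Step 3: the clock shows $j$.} We now have $|\partial_\tau(h_s-\Phi)|\le5\|\chi'\|_\infty$ for all $s$. The $\tau$-block and the choice of $A$ give $|\nu'(\tau-j)|\le1/5$, so $|\tau-j|<1/4$. Consequently $o_s=1$ and $v_s=u_{j,b}$ in the group of stage $j$, while $o_s=0$ and $v_s\perp u_j$ outside it.

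\emph{Step 4: the block $y$ is close to $u_j$.} Let $\Lambda$ be the total weight that $\lambda$ gives to this group. By \eqref{u}, $\ip v{u_j}=\Lambda$ and $\bar v=u_j$. Inequality \eqref{active} becomes
\[
\ip{v-u_j}y\le\Lambda-1=\ip{v-u_j}{u_j}.
\]
Equivalently, $\|v-u_j\|^2\le\ip{v-u_j}{v-y}$. By \eqref{yv}, $\|v-u_j\|\le0.01$ and $\|y-u_j\|\le0.02$. Since $\rho$ is $1$-Lipschitz, $\pi_j\ge1/\sqrt2-0.02\sqrt2>0.5$. This contradicts \eqref{pi}.
\end{proof}

\subsection{Counting uploads}

From now on, $U$ is uniformly distributed among the matrices with orthonormal columns. Consider a deterministic player who adaptively makes \emph{forward queries} $w\mapsto U^\top w$ and \emph{backward queries} $e\mapsto Ue$. At any time, let $E\subset\R^{n'}$ be the span of the backward queries. Let $\cK\subset\R^{d_0}$ be the span of $UE$ and the forward queries. The player knows $U^\top w$ for every $w\in\cK$.

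\begin{lemma}\label{L:haar}
Suppose that the player makes at most $N''$ queries and that $d_0\ge10^6n'N''$. With probability at least $0.9$, the following holds at all times and for all subspaces $E'\subset\R^{n'}$:
\[
\operatorname{dist}(U^\top w,E+E')\le0.01\|w\|\qquad\text{for all }w\in\cK+UE'.
\]
\end{lemma}

\begin{proof}
Replacing $U$ by $OU$, where $O$ is orthogonal and fixes $\cK$ pointwise, changes none of the answers received so far. By induction on the queries, the conditional law of $U$ given the history is invariant under these maps. Hence the conditional mean of $\|U^\top w\|^2$ is the same for all unit vectors $w\perp\cK$. Summing over an orthonormal basis of $\cK^\perp$ shows that this mean is at most $n'/(d_0-N'')$.

For each forward query outside the current $\cK$, take its normalized component orthogonal to $\cK$. Let $W$ be the matrix with these orthonormal columns. Then $\E\|U^\top W\|_F^2\le n'N''/(d_0-N'')$, so $\|U^\top W\|\le1/200$ with probability at least $0.9$.

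Assume this event. Any $w\in\cK+UE'$ can be written as $Ue+W\beta$ with $e\in E+E'$. Then $\|w\|\ge\|(I-UU^\top)W\beta\|\ge\|\beta\|/2$ and $\|U^\top w-e\|\le\|\beta\|/200$.
\end{proof}

\begin{lemma}\label{L:count}
Consider an algorithm with at most $N'$ operations, fewer than $nJ/50$ of which are uploads. If $d_0\ge10^6n'(2J+4)(N'+1)$, then its output on the instance \eqref{h} satisfies $|z_J|\le0.01$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Fix the random seed. Let $E_i$ be the span of the vectors $e_{j,b,a(i)}$ that occur in the functions of client $i$. Any two of these spaces are equal or orthogonal. Each contains at most one basis vector from each stage, because the objectives of a group lie in distinct silos.

\emph{Simulation.} A player simulates the algorithm and \emph{opens} the stages in increasing order. Opening stage $j$ means making the backward queries $\tilde e_j$ and $e_j''$. The player makes a forward query on each $\R^{d_0}$-block of each vector specified by the server, including the output. It maintains the following invariant for every vector available at client $i$:
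\begin{quote}
The clock block is known, the $\zeta$-blocks are known elements of $\cK$, and the $y$-block equals $w+Ue$ with known $w\in\cK$ and known $e\in E_i$.
\end{quote}
From this representation the player can compute all inner products, all $z_j$ and $\pi_j$, and all function values. It simulates an upload by the single backward query $e$.

Consider an evaluation at a time when exactly $j-1$ stages are open. If $|z_l|>0.1$ for some $l\ge j$, the player halts. Otherwise the derivatives of $V$ with respect to $z_l$ and $\pi_l$ vanish for all $l>j$. They also vanish for $l=j$ unless $\pi_j>0.3$, and in that case the player opens stage $j$. The $y$-block of the gradient is now a known combination of $y$, of vectors in $UE_i$, and of the $U\tilde e_l$ for open $l$. Its $\zeta_l$-block is a known combination of $\zeta_l$ and, if $l$ is open, of $Ue_l''$. So the invariant is preserved.

The player makes at most $(2J+4)(N'+1)$ queries. Assume the event of Lemma \ref{L:haar}. While stage $l$ is unopened, $E\perp e_l''$, so $|z_l|\le0.01$ at every available point. Hence the player never halts. The output also satisfies $|z_J|\le0.01$, unless all $J$ stages have been opened.

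\emph{Cost of opening a stage.} Let $Y$ be the span of all backward queries caused by uploads during the whole run. It is an orthogonal sum of subspaces of the distinct $E_i$. A unit vector $e\in E_i$ has $\sum_j\ip e{\bar e_j}^2=1/n$. Writing $\Pi$ for orthogonal projections, we obtain
\begin{equation}\label{trace}
\sum_{j=1}^J\|\Pi_Y\bar e_j\|^2=\frac{\dim Y}n,\qquad\|\Pi_{Y+E_i}\bar e_j\|^2\le\|\Pi_Y\bar e_j\|^2+\frac1n.
\end{equation}

Suppose that stage $j$ is opened by an evaluation at client $i$. Apply Lemma \ref{L:haar} to $\rho(y)$ just before the opening, with $E'=E_i$. It gives a vector
\[
e=e^\circ+\sum_{l<j}(\beta_l\tilde e_l+\beta_l'e_l''),\qquad e^\circ\in Y+E_i,
\]
within $0.01$ of $U^\top\rho(y)$. Thus $\|e\|\le1.01$ and
\[
\ip{e^\circ}{\bar e_j}=\ip e{\tilde e_j}\ge0.3-0.01\sqrt2>0.28.
\]
The coordinate of $e$ along $e_l'$ is $\beta_l$. Therefore
\[
\|e^\circ\|\le\Big\|e^\circ+\sum_{l<j}\beta_l\bar e_l\Big\|+\|\beta\|\le\sqrt2\,\|e\|<1.5.
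\]
It follows that $\|\Pi_{Y+E_i}\bar e_j\|^2>0.03$. Since $n\ge100$, \eqref{trace} gives $\|\Pi_Y\bar e_j\|^2>0.02$.

If all stages were opened, \eqref{trace} would give $\dim Y>nJ/50$. This is impossible, because $\dim Y$ is at most the number of uploads.
\end{proof}

\begin{remark}
The component $e_j'$ of $\tilde e_j$ is essential. Without it, opening stage $j$ would reveal $u_j$ exactly. When objectives are shared, the server could then obtain $\sum_j2^{-j}u_j$ from $n$ uploads and peel off one stage after another.
\end{remark}

\subsection{Optimal number of uploads}

\begin{theorem}\label{T:lower}
There are universal constants $c,C>0$ with the following property. Let $q\ge C$ and $T\ge C\sqrt Q$. Suppose that a dimension-free algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance of \eqref{problem}, in every dimension, that satisfies Assumption \ref{A}. Then it makes at least $cqT$ uploads in the worst case. The optimal number of uploads is therefore
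\[
\Theta\left(\frac{L\Delta}{\epsilon^2}\min\Big\{M,\ \frac{D^2}{\epsilon^2},\ \frac{SD}\epsilon,\ S\sqrt m,\ (Sm)^{2/3}\Big\}\right).
\]
\end{theorem}

\begin{proof}
Let $c_1=c_0/C_0$. Define $\mu'$ and $q'$ as in \eqref{q}, with $K'=c_1K$ in place of $K$. Then $q'\ge c_1^2q$, so for large $C$ we have $q'\ge400$ and $\mu'\ge1$. Put $m'=\lfloor\mu'\rfloor$.

If $S\le\sqrt{\mu'}$, take $r=1$ and $\ell=S$. Then $n=m'\ge S^2$ and $n\ge\ell\sqrt n\ge q'/2$.

If $S>\sqrt{\mu'}$, every term in the definition of $q'$ is at least $\mu'$. Take $r=\lfloor q'/\mu'\rfloor$ and $\ell=\lfloor\sqrt n\rfloor$, so that $q'/4\le n\le q'$. When $r=1$, we have $r\ell\le\sqrt{\mu'}<S$. When $r\ge2$, we have $\mu'<q'\le K'^2$, so $\mu'=m$. Then $r\le M/m=P$ and $r\ell\le n^{3/2}/m\le S$.

In both cases \eqref{params} holds, and
\[
n\le\min\{M,K'^2\}\le Q,\qquad\ell\sqrt n\ge q'/8.
\]
Now set
\[
J=\Big\lfloor\frac{c_1^2T\ell}{\sqrt n}\Big\rfloor\ge1,\qquad
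\varrho=\frac{\epsilon\sqrt n}{c_1L\ell},\qquad
f_{s,i}(x)=\frac{\epsilon\varrho}{c_0}\,h_{s,i}(x/\varrho).
\]
By Lemma \ref{L:class}, these functions are $L$-smooth. Their dissimilarity is at most $\epsilon\sqrt n/c_1\le D$, and their gap is at most $\epsilon\varrho J/c_1\le\Delta$.

Let $x$ be $\epsilon$-stationary. Then $\partial h(\hat x/\varrho)$ contains a vector of norm at most $c_0$, so $z_J(\hat x/\varrho)>0.9$ by Lemma \ref{L:stat}. Since $\|x-\hat x\|/\varrho\le c_1/2$ and $z_J$ is $1$-Lipschitz, $z_J(x/\varrho)>0.8$.

Choose $d_0$ as in Lemma \ref{L:count} and $d=1+(J+1)d_0$. An algorithm with fewer than $nJ/50$ uploads then succeeds with probability at most $0.1$ for random $U$, and hence for some fixed $U$. Finally, $nJ\ge c_1^2T\ell\sqrt n/2\ge c_1^4qT/16$. Theorem \ref{T:upper} supplies the matching upper bound.
\end{proof}

\begin{corollary}\label{C:cases}
Under the conditions of Theorem \ref{T:lower}, the optimal number of uploads is:
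\begin{enumerate}[(i)]
\item $\Theta\big(\min\{SL\Delta D\epsilon^{-3},\ L\Delta D^2\epsilon^{-4}\}\big)$ if $m=M\ge K^2$;
\item $\Theta\big(\min\{S\sqrt M,\ M\}\,L\Delta\epsilon^{-2}\big)$ if $m=M\le K^2$;
\item $\Theta\big(S^{2/3}L\Delta\epsilon^{-2}\big)$ if $m=1$ and $M=S\le K^3$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $m=M$, then $\mu=Q$ and $(Sm)^{2/3}\ge Q^{1/3}(S\sqrt Q)^{2/3}$. Hence $q=\min\{Q,S\sqrt Q\}$, which gives (i) and (ii). Part (iii) follows directly from \eqref{q}.
\end{proof}

\begin{remark}
Part (i) also gives a lower bound for stochastic objectives $f_s=\E F_s(\cdot\,;\xi)$ with $L$-smooth samples and variance at most $\sigma^2$, which are the smoothness and noise conditions of \cite{Zhao}. Take $D=\sigma$ and let $\xi$ be a uniformly random client among $M=\lceil K^2\rceil$. A weighted sample gradient $\sum_s\lambda_s\nabla F_s(x;\xi)$ is then one upload. For $\sigma\ge C\epsilon$ and $L\Delta\ge C\sigma\epsilon$, at least
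\[
c\min\{SL\Delta\sigma\epsilon^{-3},\ L\Delta\sigma^2\epsilon^{-4}\}
\]
such gradients are needed. This holds even if samples may be reused and the values $F(x)$ are supplied exactly.
\end{remark}

\begin{remark}
The hard dimension is of order $nJ^3N'$, so it is polynomial whenever the number of operations is. Theorem \ref{T:lower} counts vectors, not bits, and it does not cover nonlinear encodings performed by the clients. It concerns Definition \ref{D:stat}, and makes no claim about finding an arbitrary Pareto stationary point.
\end{remark}

\section{Conclusion}

We determined, up to universal constants, how many model-size uploads federated multiobjective optimization needs to reach a prescribed trade-off. The cost grows linearly with the number of objectives until it meets the cost of a method that does not use recursive estimators. We also showed that a finite maximum can be brought to Moreau stationarity in $\widetilde{\cO}(\epsilon^{-5/2})$ passes. The optimal number of passes remains open, as does the optimal sample complexity when objective values must themselves be estimated.

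\end{document}
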